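\documentclass[11pt,onecolumn,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,sectsty}
\allsectionsfont{\normalfont\sffamily\bfseries}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\acc}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{\sffamily\bfseries Sharp cost and population bounds for minority rewards\\ on random prediction problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paying those who are right when the majority is wrong can steer a group towards accurate predictions. We determine how much must be paid, and how many individuals are needed, in the voting model studied by Mann and Helbing. We consider a large number $n$ of independent, unbiased binary factors, whose positive coefficients are drawn independently from a bounded density with finite variance. In an infinite population that starts with uniform attention, imitation removes the wrong majorities on all $2^n$ configurations in finite time, at a total reward per agent of order exactly $\sqrt n$. For $N$ agents, with $n\le N\le(3/2)^n$, the original minority reward can have strict Nash equilibria whose error is bounded away from zero. We show that if the reward is tapered on close votes, then every pure Nash equilibrium has error of order $n/N$. Up to a constant factor, no allocation of $N$ agents does better.
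\end{abstract}

A vote can only aggregate information that somebody has chosen to collect. When individuals copy their best paid peers, the reward system therefore decides what the group knows. Hong, Page and Riolo \cite{hong} studied this effect for fixed and market-like rewards. Mann and Helbing \cite{mh} found in simulations that both neglect most sources of information in large problems, and proposed `minority rewards' instead. They observed that the ideal allocation of attention is stationary under their scheme, and used normal approximations to argue that it is stable against two kinds of small perturbation. They concluded that accuracy stays nearly perfect provided agents greatly outnumber sources, although their analysis takes the population to be infinite.

Later work has extended this programme to sequential decisions \cite{mann}, averaged forecasts \cite{wang25} and layered voting \cite{wang26}. The closest results are those of Wang, Su and Plotkin \cite{wang26}. For binary opinions and a single vote, their `feedback' payoff gives the same replicator dynamics as minority rewards, apart from ties and the unit of time. They use the margin-weighted error as a Lyapunov function, and show that accurate prediction is reachable and stable for linear problems. Convergence alone, however, leaves open whether the scheme is affordable. The classical bounds for learning from mistakes \cite{littlestone} depend on the closest possible decision, which is typically exponentially close when coefficients are random \cite{kklo}. It also leaves open whether finitely many agents, moving one at a time, can become trapped.

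Here we answer both questions for independent factors with random coefficients, with upper and lower bounds that agree up to constants. To our knowledge neither answer was previously known. We work with the exact binary model, and our estimates hold simultaneously for all allocations of attention.

\section*{Results}
We use the model of refs.~\cite{hong,mh}. An outcome $Y$ depends on factors $x_1,\dots,x_n\in\{-1,1\}$ through coefficients $\beta_i>0$ that sum to one. A proportion $\rho_i$ of the agents observes $x_i$ and votes for it. The outcome and the net vote are
\begin{equation}
Y=\sgn\psi,\qquad \psi=\sum_i\beta_ix_i,\qquad V=\sum_i\rho_ix_i .
\end{equation}
The proportion of correct votes is $z=(1+YV)/2$. The collective accuracy $\acc$ is the probability that the majority is right. Our bounds on $\acc$ hold however tied votes are resolved.

Under minority rewards a correct agent receives one unit when $z<1/2$. We allow the slightly more general condition $z<(1+\eta)/2$, where $\eta\ge0$. If $R_i$ is the expected reward for attending to factor $i$, imitation is described by the replicator equation
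\begin{equation}\label{eq:rep}
\dot\rho_i=\rho_i(R_i-\bar R),\qquad \bar R=\sum_j\rho_jR_j .
\end{equation}
Rewards jump at the threshold, so solutions are defined by a differential inclusion (Methods). The \emph{cost} of a solution is the total expected reward per agent,
\[
T=\int_0^\infty\bar R\dd t .
\]
Mann and Helbing normalise the mean reward to one in their simulations. On that clock, $T$ is the time needed to reach equilibrium.

We first record what the classical relative entropy argument \cite{littlestone,hs} gives in this model. Write $K=\sum_i\beta_i\log(\beta_i/\rho_i)$, and let $\gamma$ be the least value of $|\psi|$ that has positive probability.

\begin{theorem}\label{th:global}
Let the factors have any joint distribution, and suppose that $\gamma>0$ and $0\le\eta\le\gamma/2$. Along every solution with all $\rho_i(0)>0$, $K$ is non-increasing. The solution comes to rest in finite time at a state where $YV\ge\eta$ with probability one, and $T\le4K(0)/\gamma$.
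\end{theorem}

Thus the final majority is never wrong. If $\eta>0$ then $\acc=1$ exactly, while for $\eta=0$ some votes may remain tied. For the uniformly distributed coefficients simulated in ref.~\cite{mh}, this bound on $T$ is typically exponential in $n$. The true cost is far smaller.

By the \emph{random model} we mean the following. The factors are independent and unbiased, and $\beta_i=b_i/\sum_{j\le n}b_j$. Here $b_1,b_2,\dots$ are independent draws from a distribution on $(0,\infty)$ with bounded density and finite variance. The coefficients are drawn once and then held fixed. Statements about this model hold almost surely for all sufficiently large $n$, simultaneously for all allocations, solutions and parameter values in the stated ranges. Positive constants $c,C,A_0$ depend only on the distribution of $b_1$, and in Theorem~\ref{th:cost} also on $a$.

\begin{theorem}\label{th:cost}
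In the random model, fix $a\in(0,1]$ and let $0\le\eta\le3^{-n}$. Consider any solution with $\rho_i(0)\ge a/n$ for all $i$.
\begin{enumerate}
\item[(a)] It comes to rest in finite time, with $YV\ge\eta$ on all $2^n$ configurations and $\sum_i|\rho_i-\beta_i|\le0.7^n$. Its cost satisfies $T\le C\sqrt n$.
\item[(b)] At every time $t>0$, $\;1-\acc\le C\sqrt n/t+0.7^n$.
\item[(c)] If the initial allocation is uniform, then $T\ge c\sqrt n$. Moreover, from this initial allocation, every scheme that pays all correct agents a common amount in $[0,1]$ has $1-\acc\ge c$ for $t\le c\sqrt n$. The amount may depend on $t$, $x$ and $\beta$.
\end{enumerate}
\end{theorem}

This covers the original rule, $\eta=0$, and both initial conditions simulated in ref.~\cite{mh}. By (b) and (c), minority rewards take a uniform population to any fixed, sufficiently high accuracy as quickly as any such bounded scheme, up to a constant factor.

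We now turn to $N$ agents, each of whom chooses one factor. For an integer $A\ge1$, the \emph{tapered minority reward} of width $A$ pays a correct agent
\begin{equation}\label{eq:taper}
f_A(D')=\min\{1,\max(D',0)/A\},
\end{equation}
where $D'$ is the number of wrong votes minus the number of right votes among the other agents. Width $A=1$ is the rule of ref.~\cite{mh}, which pays in full whenever fewer than half of the others are right. An allocation is a pure Nash equilibrium if no agent can raise their expected reward by changing factor. It is strict if every such change lowers that reward.

\begin{theorem}\label{th:finite}
Consider the random model. In (a) and (b) assume that $n\le N\le(3/2)^n$.
\begin{enumerate}
\item[(a)] Let $A_0\le A\le\sqrt n$. Every sequence of profitable changes by single agents is finite, and every pure Nash equilibrium has $1-\acc\le Cn/N$.
\item[(b)] Every allocation of $N$ agents has $1-\acc\ge cn/N$.
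\item[(c)] Let $A=1$, let $b_1$ be uniform on $[0.9,1.1]$ and let $n$ be even. For every multiple $N$ of $n$, the uniform allocation is a strict Nash equilibrium with $1-\acc\ge c$.
\end{enumerate}
\end{theorem}

Part (c) shows that a large population does not by itself guarantee accuracy. When all factors have equally many observers, tied votes are unusually common, and an agent who changes factor loses rewards on those votes. Tapering weakens this effect. By (a) and (b), self-interested agents then match, up to a constant factor in the error, a planner who knows every coefficient. The choice $A=\lfloor\sqrt n\rfloor$ needs no knowledge of the coefficients or their distribution. Parts (a) and (b) also extend to a class of correlated factors (Supplementary Information).

\section*{Discussion}
Minority rewards are cheap in the random model because the errors of a nearly optimal group remain informative. The probability of a wrong majority is proportional to the distance from the ideal allocation, and so is the average margin by which that majority is wrong. We prove this down to distances of $(2/3)^n$. Below that scale the relative entropy is of order $(4/9)^n$, while $\gamma$ is at least of order $2^{-n}$, both up to powers of $n$. Theorem~\ref{th:global} then shows that the remaining errors cost almost nothing to remove.

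For the design of incentives, the main lesson is that the treatment of close votes matters. With a taper, an error of $\varepsilon$ is guaranteed at equilibrium by of order $1/\varepsilon$ agents per factor, within the range of Theorem~\ref{th:finite}. Without one, there are problems for which no number of agents gives that guarantee.

Our sharp bounds rely on random coefficients and on an outcome that is fully determined by the observable factors. Theorem~\ref{th:finite} concerns pure equilibria, and does not bound the time taken to find them. Hidden factors, and agents who must estimate rewards from a few observations, are natural subjects for further work.

\section*{Methods and Materials}

\subsection*{Terminology}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum of absolute values, $v_+=\max(v,0)$ and $\sgn0=0$. The symbols $P$ and $\E$ refer to the factors, and $P_b$ and $\E_b$ to the coefficients. The expression $\E[X;B]$ is the expectation of $X$ times the indicator of $B$. The constants $c,C$ may change from line to line. We use the margin-weighted error
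\[
L=\E(-YV)_+ ,
\]
which is the perceptron loss and, up to a factor of two, the Lyapunov function of ref.~\cite{wang26}. Note that $P(YV<0)\le1-\acc\le P(YV\le0)$.

\subsection*{Evolutionary dynamics}
If correct agents receive $f(x)$ in configuration $x$, then
\begin{equation}\label{eq:R}
R_i=\tfrac12\E[f(1+Yx_i)],\qquad \bar R=\E[fz],\qquad R_i-\bar R=\tfrac12\E[f(Yx_i-YV)] .
\end{equation}
For minority rewards, $f=1$ when $YV<\eta$ and $f=0$ when $YV>\eta$. At equality we allow any value in $[0,1]$. A solution is an absolutely continuous path that satisfies equation~\eqref{eq:rep} at almost every time for some such $f$.

Writing $\rho_i\propto e^{\theta_i}$ turns this into the requirement that $\dot\theta$ lie in the set of allowed reward vectors. That set-valued map is bounded and upper semicontinuous, with non-empty compact convex values, so solutions exist for all time \cite{filippov}. We do not need uniqueness. Since $|R_i-\bar R|\le1$, positive proportions remain positive.

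\subsection*{Random coefficients}
For the rest of the Methods we work in the random model. Rescale so that $\E_bb_1=1$, and put $m=\E_bb_1^2>1$ and $\Sigma=\sum_{i\le n}b_i$. Almost surely, as $n\to\infty$,
\begin{equation}\label{eq:lln}
\Sigma/n\to1,\qquad |b|^2/n\to m,\qquad \max_ib_i=o(\sqrt n),\qquad \frac1n\sum_ib_i^{-1/2}\to\E_bb_1^{-1/2}<\infty .
\end{equation}
Every signed sum $b\cdot x$ has a density bounded by the same constant as that of $b_1$. The events $\min_ib_i<n^{-3}$ and $\min_x|b\cdot x|<n^{-2}2^{-n}$ therefore have probability $O(n^{-2})$. By the Borel--Cantelli lemma, for all large $n$,
\begin{equation}\label{eq:margin}
\min_ib_i\ge n^{-3},\qquad \gamma\ge n^{-4}2^{-n}.
\end{equation}
We describe an allocation by
\[
r=\Sigma\rho,\qquad w=r-b,\qquad d=|w|/\sqrt n,\qquad \bar d=\min(d,1),
\]
so that $\sum_iw_i=0$. We set $\delta=(2/3)^n$.

\subsection*{Local estimates for the vote}
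We use Fourier smoothing in the manner of Esseen \cite{esseen}. Averaging a product of cosines over random coefficients is familiar from number partitioning \cite{bcp}. We need a version that holds for every nearby $r$, including those chosen with knowledge of $b$.

Let $d_0\in(0,1)$ be a small constant. Call a pair $(r,h)$ \emph{admissible} if $h\ge\delta$ and $d\le d_0\min(1,h)$. For a unit vector $u$ write $U=u\cdot x$ and $\phi_j(s)=\E[U^je^{\ii s\,r\cdot x}]$.

\begin{lemma}\label{lem:fourier}
There are constants $s_0,c,C>0$ such that, if $d_0$ is small enough, then for all admissible $(r,h)$, all unit vectors $u$ and $j\in\{0,2,4\}$,
\[
|\phi_j(s)|\le Ce^{-cns^2}\quad(|s|\le s_0),\qquad \int_{s_0\le|s|\le1/h}|\phi_j(s)|\dd s\le Ce^{-cn}.
\]
\end{lemma}

\begin{proof}
Put $\kappa=10^{-3}$, $q(y)=(\cos^2y+\kappa^2\sin^2y)^{1/2}$ and $G_r(s)=\prod_lq(r_ls)$. We have
\[
\max(|\cos y|,\kappa)\le q(y)\le e^{-(\sin^2y)/4},\qquad |(\log q)'|\le1/\kappa .
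\]
The mean of $q$ over a period is at most $2/\pi+\kappa<0.64$. We first prove both bounds for $G_r$.

Choose $v,v',p>0$ with $P_b(2v\le b_1\le v')>2p$. For large $n$, at least $2pn$ coefficients lie in $[2v,v']$. If $d_0^2\le pv^2$, at most $pn$ indices have $|w_l|>v$. So at least $pn$ of the $r_l$ lie in $[v,v+v']$. With $s_0=1/(v+v')$ this gives $G_r(s)\le e^{-cns^2}$ for $|s|\le s_0$.

The function $\mu(s)=\E_bq(b_1s)$ is even, continuous and less than one for $s\ne0$. As $s\to\infty$ it tends to the mean of $q$, by the Riemann--Lebesgue lemma and uniform approximation of $q$ by trigonometric polynomials. Hence there are $s_1>s_0$ and $\lambda<1$ with $\mu\le\lambda$ on $[s_0,s_1]$ and $\mu\le0.64$ beyond $s_1$. Therefore
\[
\E_b\int_{s_0\le|s|\le1/\delta}G_b(s)\dd s\le2s_1\lambda^n+2(0.96)^n .
\]
By Markov's inequality and the Borel--Cantelli lemma, there is a constant $c_1>0$ such that the integral is at most $e^{-2c_1n}$ for all large $n$. For $|s|\le1/h$, admissibility gives
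\[
G_r(s)\le G_b(s)e^{|s|\|w\|_1/\kappa}\le G_b(s)e^{nd_0/\kappa}.
\]
Taking $d_0\le c_1\kappa$ proves the second bound for $G_r$.

Now let $F(\zeta)=\E e^{\ii s\,r\cdot x+\ii\zeta U}=\prod_l\cos(r_ls+\zeta u_l)$. For complex $\zeta$ with $|\zeta|\le1$, the addition formula gives
\[
|\cos(r_ls+\zeta u_l)|\le q(r_ls)\bigl(1+u_l^2+2\kappa^{-1}|u_l\sin(r_ls)|\bigr).
\]
Also $\sum_l|u_l\sin(r_ls)|\le\min(|r||s|,\sqrt n)$ and $|r|\le C\sqrt n$. Cauchy's estimate for $F^{(j)}(0)$ yields
\[
|\phi_j(s)|\le j!\,G_r(s)\exp\bigl(1+C\sqrt n\min(|s|,1)\bigr).
\]
In both bounds the last factor is absorbed by decreasing $c$ and increasing $C$.
\end{proof}

We smooth with the probability density
\[
J(v)=\frac3{8\pi}\left(\frac{\sin(v/4)}{v/4}\right)^4,\qquad J_h(v)=J(v/h)/h .
\]
It satisfies $J\ge1/9$ on $[-1,1]$, and its characteristic function $\hat J$ vanishes outside $[-1,1]$.

\begin{lemma}\label{lem:local}
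If $d_0$ is small enough, the following hold for all admissible $(r,h)$ and unit vectors $u$.
\begin{enumerate}
\item[(i)] For $j\in\{0,4\}$ and all real $y$, $\;\E[U^j;|r\cdot x-y|\le h]\le Ch/\sqrt n$.
\item[(ii)] If $h\le1$ and $\sum_lu_l=0$, then $\E[U^2J_h(r\cdot x)]\ge c/\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fourier inversion gives
\begin{equation}\label{eq:inv}
\E[U^jJ_h(r\cdot x-y)]=\frac1{2\pi}\int_{-1/h}^{1/h}\hat J(hs)e^{-\ii sy}\phi_j(s)\dd s .
\end{equation}
By Lemma~\ref{lem:fourier} this is at most $C/\sqrt n$. Since $9hJ_h\ge1$ on $[-h,h]$, part (i) follows.

For (ii), take $j=2$ and $y=0$, multiply by $\sqrt n$, and substitute $s=\xi/\sqrt n$. We compare the result with
\begin{equation}\label{eq:gauss}
\frac1{2\pi}\int e^{-m\xi^2/2}(1-\alpha^2\xi^2)\dd\xi=\frac{1-\alpha^2/m}{\sqrt{2\pi m}},\qquad \alpha=\frac{u\cdot b}{\sqrt n}.
\end{equation}
Because $\sum_lu_l=0$, we have $\alpha^2\le n^{-1}\sum_l(b_l-1)^2=m-1+o(1)$. So \eqref{eq:gauss} exceeds $4\varepsilon$ for some constant $\varepsilon>0$. By Lemma~\ref{lem:fourier} there is a constant $\xi_0$, which need not change when $d_0$ is decreased, such that $|\xi|>\xi_0$ contributes at most $\varepsilon$ in absolute value to each integral.

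For $|\xi|\le\xi_0$, equation~\eqref{eq:lln} gives $\max_l|r_ls|\le\xi_0(d_0+o(1))$, $|r|^2/n=m+O(d_0)+o(1)$ and $u\cdot r/\sqrt n=\alpha+O(d_0)$. Taylor expansion then shows that
\begin{align*}
\phi_2(s)&=\prod_l\cos(r_ls)\Bigl[1-\Bigl(\sum_lu_l\tan(r_ls)\Bigr)^2+\sum_lu_l^2\tan^2(r_ls)\Bigr]\\
&=e^{-m\xi^2/2}(1-\alpha^2\xi^2)+O(d_0)+o(1),
\end{align*}
uniformly in $r$ and $u$, with an implied constant depending only on $\xi_0$ and $m$. Also $\hat J(hs)\to1$ uniformly on this range. For small $d_0$ and large $n$, the two integrals over $|\xi|\le\xi_0$ thus differ by at most $\varepsilon$. This proves (ii) with $c=\varepsilon$.
\end{proof}

From now on $d_0$ is fixed.

\subsection*{Bounding collective accuracy}

\begin{lemma}\label{lem:geom}
Every allocation satisfies
\begin{equation}\label{eq:upper}
P(YV\le\gamma/2)\le C(d+\delta).
\end{equation}
Every allocation with $d\ge\delta$ also satisfies
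\begin{gather}
P(|r\cdot x|\le h)\le C(h+d+hd)/\sqrt n\qquad\text{for all }h\ge0,\label{eq:tie}\\
c\,d\bar d/\sqrt n\le L\le C\,d\bar d/\sqrt n,\label{eq:L}\\
P(YV<0)\ge c\bar d.\label{eq:lower}
\end{gather}
\end{lemma}

\begin{proof}
Take $u=w/|w|$, or any unit vector if $w=0$. Put $S=b\cdot x$, so that $Yr\cdot x=|S|+Y|w|U$.

\emph{Upper bound on the error.} Let $H=\sqrt n(d+\delta)$. If $YV\le\gamma/2$ then $Yr\cdot x\le|S|/2$, and so $|S|\le2H|U|$. The pair $(b,h)$ is admissible for every $h\ge\delta$. Splitting into $|U|\le1$ and $2^k<|U|\le2^{k+1}$, and applying Lemma~\ref{lem:local}(i), we obtain
\begin{equation}\label{eq:dyadic}
\begin{split}
\E[1+U^2;YV\le\gamma/2]&\le2P(|S|\le2H)+2\sum_{k\ge0}4^{-k}\E[U^4;|S|\le2^{k+2}H]\\
&\le C(d+\delta).
\end{split}
\end{equation}
This proves \eqref{eq:upper}. Assume from now on that $d\ge\delta$.

\emph{Close votes.} If $d\le d_0$, then $(r,h+d/d_0)$ is admissible and Lemma~\ref{lem:local}(i) gives \eqref{eq:tie}. If $d>d_0$, let $k$ be the number of indices with $r_l\ge1/2$. These $r_l$ sum to at least $\Sigma-n/2\ge n/3$, so $\sqrt k\,|r|\ge n/3$. Since $|r|\le Cd\sqrt n$, we get $k^{-1/2}\le Cd/\sqrt n$. Erd\H{o}s's theorem \cite{erdos} states that a sum of $k$ independent random signs, with weights at least $1/2$, lies in any open interval of length one with probability at most $\binom{k}{\lfloor k/2\rfloor}2^{-k}\le k^{-1/2}$. Conditioning on the other factors and covering $[-h,h]$ by at most $2h+2$ such intervals proves \eqref{eq:tie}.

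\emph{Lower bound on $L$.} For $\theta\in[0,1]$ put $r^\theta=b+\theta w$ and
\[
\ell(\theta)=\E(-Yr^\theta\cdot x)_+=\tfrac12\E|r^\theta\cdot x|-\tfrac12\E[Yr^\theta\cdot x].
\]
This function is convex and non-negative, with $\ell(0)=0$ and $\ell(1)=\Sigma L$. Suppose first that $d\le d_0$, and set $h=d/d_0\le1$. Every pair $(r^\theta,h)$ is admissible. The function $\Psi(v)=\int|v-y|J_h(y)\dd y$ satisfies $\Psi''=2J_h$ and
\[
0\le\Psi(v)-|v|=2\int_{|v|}^\infty(y-|v|)J_h(y)\dd y\le Ch(1+|v|/h)^{-2}.
\]
Summing Lemma~\ref{lem:local}(i) over intervals of length $h$ shows that $\E\Psi(r^\theta\cdot x)$ and $\E|r^\theta\cdot x|$ differ by at most $Ch^2/\sqrt n$. By Lemma~\ref{lem:local}(ii),
\[
\frac{\mathrm d^2}{\mathrm d\theta^2}\E\Psi(r^\theta\cdot x)=2|w|^2\E[U^2J_h(r^\theta\cdot x)]\ge c\sqrt n\,d^2 .
\]
The term $\E[Yr^\theta\cdot x]$ is affine in $\theta$ and cancels in a second difference. Hence
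\[
\ell(1)\ge\ell(1)-2\ell(1/2)+\ell(0)\ge c\sqrt n\,d^2-Cd^2/\sqrt n,
\]
and the last term is negligible for large $n$. If $d>d_0$, convexity and the case just proved give $\ell(1)\ge(d/d_0)\ell(d_0/d)\ge c\sqrt n\,d$. Dividing by $\Sigma$ proves the lower bound in \eqref{eq:L}.

\emph{The remaining bounds.} When $YV<0$ we have $|r\cdot x|\le|w||U|$. The Cauchy--Schwarz inequality, \eqref{eq:dyadic} and $\E U^2=1$ give
\[
\Sigma L\le\sqrt n\,d\,\bigl(C\bar d\,P(YV<0)\bigr)^{1/2}.
\]
With \eqref{eq:upper} this proves the upper bound in \eqref{eq:L}. With the lower bound in \eqref{eq:L} it proves \eqref{eq:lower}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{hong} Hong, L., Page, S. E. \& Riolo, M. Incentives, information, and emergent collective accuracy. \emph{Managerial and Decision Economics} \textbf{33}, 323--334 (2012).
\bibitem{mh} Mann, R. P. \& Helbing, D. Optimal incentives for collective intelligence. \emph{Proc. Natl Acad. Sci. USA} \textbf{114}, 5077--5082 (2017). arXiv:1611.03899.
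\bibitem{mann} Mann, R. P. Optimising collective accuracy among rational individuals in sequential decision-making with competition. arXiv:2209.04734 (2022).
\bibitem{wang25} Wang, G., Su, Q., Wang, L. \& Plotkin, J. B. Individual incentives that promote collective intelligence. \emph{Proc. Natl Acad. Sci. USA} (2025).
\bibitem{wang26} Wang, G., Su, Q. \& Plotkin, J. B. An evolutionary origin of collective decision making in humans and machines. arXiv:2610.05676 (2026).
\bibitem{littlestone} Littlestone, N. \emph{Mistake Bounds and Logarithmic Linear-Threshold Learning Algorithms}. PhD thesis, University of California, Santa Cruz (1989).
\bibitem{kklo} Karmarkar, N., Karp, R. M., Lueker, G. S. \& Odlyzko, A. M. Probabilistic analysis of optimum partitioning. \emph{J. Appl. Probab.} \textbf{23}, 626--645 (1986).
\bibitem{hs} Hofbauer, J. \& Sigmund, K. \emph{Evolutionary Games and Population Dynamics} (Cambridge University Press, 1998).
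\bibitem{filippov} Filippov, A. F. \emph{Differential Equations with Discontinuous Righthand Sides} (Kluwer, 1988).
\bibitem{esseen} Esseen, C.-G. On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} \textbf{5}, 210--216 (1966).
\bibitem{bcp} Borgs, C., Chayes, J. \& Pittel, B. Phase transition and finite-size scaling for the integer partitioning problem. \emph{Random Structures \& Algorithms} \textbf{19}, 247--288 (2001).
\bibitem{erdos} Erd\H{o}s, P. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} \textbf{51}, 898--902 (1945).
\bibitem{rosenthal} Rosenthal, R. W. A class of games possessing pure-strategy Nash equilibria. \emph{Int. J. Game Theory} \textbf{2}, 65--67 (1973).
\end{thebibliography}

\clearpage
\section*{Supplementary Information}
\section*{Mathematical analysis of the replicator dynamics}

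\subsection*{Global convergence: proof of Theorem~\ref{th:global}}
By \eqref{eq:R}, at almost every time,
\[
-\dot K=\sum_i\beta_i(R_i-\bar R)=\tfrac12\E[f(|\psi|-YV)] .
\]
Wherever $f>0$ we have $|\psi|-YV\ge\gamma-\eta\ge\gamma/2$. Wherever $YV<0$ we have $f=1$. Consequently
\begin{equation}\label{eq:K}
-\dot K\ge L/2\qquad\text{and}\qquad-\dot K\ge\gamma\,\E f/4\ge\gamma\bar R/4 .
\end{equation}
Thus $K$ is non-increasing, and $K\ge0$ gives $T\le4K(0)/\gamma$.

Let $L_\eta=\E(\eta-YV)_+$. For each configuration, $\dot V=0$ at almost every time at which $YV=\eta$. Hence, almost everywhere,
\begin{equation}\label{eq:Ldot}
\dot L_\eta=-\E[fY\dot V]=-2\sum_i\rho_i(R_i-\bar R)^2\le0 .
\end{equation}
While $L_\eta>0$, $\E f$ is at least the smallest positive probability of a configuration. By \eqref{eq:K} this can last only a finite time. Afterwards $L_\eta$ remains zero, and \eqref{eq:Ldot} forces $\dot\rho=0$. \qed

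\subsection*{Cost and speed: proof of Theorem~\ref{th:cost}(a) and (b)}
For large $n$ we have $\eta\le\gamma/2$ by \eqref{eq:margin}, so Theorem~\ref{th:global} applies. Also $\Sigma\eta\le\delta$. The difficulty is that a small distance $d$ need not imply a small entropy $K$, since a few factors might have lost almost all of their observers. We first limit how fast this can happen.

\medskip\noindent\textbf{Neglected factors decline slowly.} We claim that
\begin{equation}\label{eq:drift}
\dot r_i/r_i\ge-Cd/\sqrt n\qquad\text{whenever }d\ge\delta\text{ and }r_i\le\bar d .
\end{equation}
Let $f_0=(1-Y\sgn V)/2$. Then $f=f_0$ unless $0\le YV\le\eta$, an event of probability at most $Cd/\sqrt n$ by \eqref{eq:tie}. So it suffices to bound
\[
\E[f_0(Yx_i-YV)]=\tfrac12\E[Yx_i]-\tfrac12\E[x_i\sgn V]+L
\]
from below. The first term is non-negative because $Y$ is non-decreasing in $x_i$, and $L\ge0$. Conditioning on the other factors and using \eqref{eq:tie} gives
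\[
\E[x_i\sgn V]\le P(|r\cdot x-r_ix_i|\le r_i)\le P(|r\cdot x|\le2\bar d)\le Cd/\sqrt n .
\]
This proves \eqref{eq:drift}.

\medskip\noindent\textbf{Entropy and distance.} We next claim that, for $\Lambda\ge1$,
\begin{equation}\label{eq:Kd}
K\le C\Lambda d^{6/5}\qquad\text{if }d\le1\text{ and all }r_i\ge e^{-\Lambda}.
\end{equation}
Write $K=\Sigma^{-1}\sum_iK_i$, where $K_i=b_i\log(b_i/r_i)-b_i+r_i$. If $r_i\ge b_i/2$, the inequality $\log y\le y-1$ gives
\begin{equation}\label{eq:Ki}
K_i\le w_i^2/r_i\le\min(|w_i|,2w_i^2/b_i)\le2|w_i|^{6/5}b_i^{-1/5}.
\end{equation}
If $r_i<b_i/2$, then $b_i\le2|w_i|$, and
\[
K_i\le\Lambda b_i+b_i^2\le3\Lambda|w_i|^{6/5}b_i^{-1/5}+4w_i^2 .
\]
By H\"older's inequality, $n^{-1}\sum_i|w_i|^{6/5}b_i^{-1/5}\le d^{6/5}(n^{-1}\sum_ib_i^{-1/2})^{2/5}$. Now \eqref{eq:Kd} follows from \eqref{eq:lln}.

\medskip\noindent\textbf{Successive halvings.} Define
\[
\tau(t)=n^{-1/2}\int_0^td(s)\dd s,\qquad\epsilon_k=\max(2^{-k},\delta)\quad(1\le k\le k_*),
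\]
where $k_*$ is the first index with $\epsilon_k=\delta$. Let $t_k$ be the first time at which $d\le\epsilon_k$. Put $\tau_k=\tau(t_k)$ and $t_*=t_{k_*}$. Before $t_*$, equations \eqref{eq:L} and \eqref{eq:K} give
\[
\dot K\le-c\,\bar d\,\dot\tau\le-c\delta^2/\sqrt n .
\]
All the $t_k$ are therefore finite, and
\begin{equation}\label{eq:phase}
\tau_1\le CK(0),\qquad\tau_{k+1}-\tau_k\le C2^kK(t_k)\quad(k<k_*).
\end{equation}
Jensen's inequality gives $K(0)\le\log(n|\beta|^2/a)\le C$, so $\tau_1\le C$.

Before $t_k$ we have $\bar d\ge\epsilon_k$, so \eqref{eq:drift} applies whenever $r_i\le\epsilon_k$. Since $r_i(0)\ge a/2$, it follows that
\[
r_i(t_k)\ge\min(a/2,\epsilon_k)e^{-C\tau_k}\qquad\text{for every }i .
\]
For $k<k_*$, \eqref{eq:Kd} now gives $K(t_k)\le C(k+\tau_k)2^{-6k/5}$. Substituting in \eqref{eq:phase},
\[
1+\tau_{k+1}\le(1+\tau_k)(1+Ck2^{-k/5}).
\]
The infinite product of the last factors converges. Hence
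\begin{equation}\label{eq:int}
\int_0^{t_*}d(s)\dd s\le C\sqrt n .
\end{equation}
Before $t_*$ we have $\bar R\le P(YV\le\eta)\le Cd$ by \eqref{eq:upper}. The cost up to $t_*$ is thus at most $C\sqrt n$.

\medskip\noindent\textbf{The last errors.} At time $t_*$ we have $|w_i|\le\sqrt n\,\delta\le b_i/2$ for every $i$, by \eqref{eq:margin}. Equations \eqref{eq:Ki} and \eqref{eq:margin} give $K(t_*)\le Cn^3\delta^2$. Applying Theorem~\ref{th:global} from time $t_*$, the remaining cost is at most
\[
4K(t_*)/\gamma\le Cn^7(8/9)^n=o(1).
\]
For all $t\ge t_*$, Pinsker's inequality gives $\|\rho-\beta\|_1\le\sqrt{2K(t_*)}\le Cn^{3/2}\delta\le0.7^n$. This proves (a).

\medskip\noindent\textbf{Accuracy over time.} For $t\ge t_*$, the last estimate gives $d\le Cn^2\delta$, and so $1-\acc\le0.7^n$ by \eqref{eq:upper}. Before $t_*$ we have $L\ge c\delta^2/\sqrt n\ge3^{-n}$, which implies $L\le L_\eta\le2L$. Since $L_\eta$ is non-increasing, \eqref{eq:L} shows that $d(t)\bar d(t)\le Cd(s)\bar d(s)$ for $s\le t<t_*$, where we may take $C\ge1$. It follows that $d(t)\le Cd(s)$. Integrating over $s\in[0,t]$ and using \eqref{eq:int} gives $d(t)\le C\sqrt n/t$. With \eqref{eq:upper} this proves (b). \qed

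\subsection*{Lower bounds: proof of Theorem~\ref{th:cost}(c)}
Consider any scheme with payments $f_t(x)\in[0,1]$, started from the uniform allocation. By \eqref{eq:R},
\[
\log r_i(t)=\lambda(t)+v_i(t),\qquad v_i(t)=\tfrac12\int_0^t\E[f_sYx_i]\dd s,
\]
where $\lambda(t)$ does not depend on $i$. The $x_i$ are orthonormal, so Bessel's inequality gives $|v(t)|\le t/2$.

Choose $y,\Delta,p>0$ such that $P_b(b_1\le y)$ and $P_b(b_1\ge y+3\Delta)$ both exceed $2p$. Suppose that $d(t)\le\Delta\sqrt p$. Then at most $pn$ indices have $|w_i|>\Delta$. So there are at least $pn$ disjoint pairs $(i,j)$ with $r_i\le y+\Delta$ and $r_j\ge y+2\Delta$. Each such pair has $v_j-v_i\ge c$, which forces $|v(t)|\ge c\sqrt n$. Hence there is a constant $c_2>0$ such that $d(t)>\Delta\sqrt p$ for all $t\le c_2\sqrt n$. By \eqref{eq:lower}, $P(YV<0)\ge c$ throughout this period.

For minority rewards, \eqref{eq:Ldot} also gives $L(t)\le L_\eta(0)\le n^{-1/2}+\eta$. By Markov's inequality $P(YV<-1/2)\le4/\sqrt n$. Thus $\bar R\ge\frac14P(-1/2\le YV<0)\ge c$ for $t\le c_2\sqrt n$, and $T\ge c\sqrt n$. \qed

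\section*{Mathematical analysis of finite populations}
Write $\nu=n/N$. In parts (a) and (b) of Theorem~\ref{th:finite} we have $n\delta\le\nu\le1$.

\subsection*{Equilibria under tapered rewards: proof of Theorem~\ref{th:finite}(a)}
If $Z$ agents are correct, each of them receives $f_A(N+1-2Z)$. When one agent changes factor, their expected reward changes by the same amount as Rosenthal's potential \cite{rosenthal},
\[
\E\sum_{l=1}^Zf_A(N+1-2l).
\]
There are finitely many allocations, so every sequence of profitable changes is finite. In particular, pure equilibria exist.

Fix such an equilibrium. Let $D=-NYV$ be the number of wrong votes minus the number of right votes, and put
\[
g_i=\E[f_A(D)Yx_i],\qquad p=P(0\le D\le A).
\]
An agent who attends to factor $i$ faces $D'=D+Yx_i$. For every occupied factor $i$ and every $j$, the equilibrium condition is therefore
\[
\E[f_A(D+Yx_i)(Yx_j-Yx_i)]\le0 .
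\]
The difference $|f_A(D+Yx_i)-f_A(D)|$ is at most $1/A$, and vanishes unless $0\le D\le A$. Hence $g_j-g_i\le2p/A$. Every factor with $\rho_i>\beta_i$ is occupied, and the positive and negative parts of $\beta-\rho$ each have mass $\|\beta-\rho\|_1/2$. Since $\|\beta-\rho\|_1\le\min(2,nd/\Sigma)\le2\bar d$, we obtain
\[
(\beta-\rho)\cdot g\le2p\bar d/A .
\]
On the other hand, $L=\E D_+/N$, and so
\[
(\beta-\rho)\cdot g=\E[f_A(D)(|\psi|+D/N)]\ge L-pA/N .
\]

Suppose that $d\ge\nu$. As $A^2\le n$, we have $A/N\le\nu/A\le\bar d/A$, and the last two displays give $L\le3p\bar d/A$. The event $0\le D\le A$ implies $|r\cdot x|\le2A\nu$. Bounding $p$ by \eqref{eq:tie} and $L$ by \eqref{eq:L}, we find a constant $C_1\ge1$ such that
\[
d\le C_1(\nu+d/A+\nu d).
\]
Set $A_0=4C_1$. If $\nu\le1/(4C_1)$, it follows that $d\le2C_1\nu$. This bound also holds when $d<\nu$, so \eqref{eq:upper} gives $1-\acc\le C\nu$ in both cases. If $\nu>1/(4C_1)$, the claim holds trivially with $C\ge4C_1$. \qed

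\subsection*{The best possible allocation: proof of Theorem~\ref{th:finite}(b)}
We show that $d\ge c\nu$. This is clear if $d>d_0$. Otherwise $|r|\le C\sqrt n$, and by Chebyshev's inequality $|r\cdot x|\le2|r|$ with probability at least $3/4$. The variable $r\cdot x$ takes values in the lattice $(\Sigma/N)\mathbb Z$, which has at most $C\sqrt n/\nu$ points in that range. Some value therefore has probability at least $c\nu/\sqrt n$.

Lemma~\ref{lem:local}(i), with $h=\delta+d/d_0$, bounds the same probability by $C(\delta+d)/\sqrt n$. Since $\delta\le\nu/n$, we conclude that $d\ge c\nu\ge\delta$ for large $n$. Now \eqref{eq:lower} gives $1-\acc\ge c\nu$. \qed

\subsection*{A trap for untapered rewards: proof of Theorem~\ref{th:finite}(c)}
Place $N/n$ agents on each factor and let $X=\sum_lx_l$, which is even. Consider an agent who moves from factor $i$ to factor $j\ne i$. The majority $\hat Y'$ of the other agents is $\sgn X$ if $X\ne0$, and $-x_i$ if $X=0$. A correct vote earns $(1-Y\hat Y')/2$, so the gain from moving is
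\begin{equation}\label{eq:gain}
\tfrac14\bigl(\E[Y(x_j-x_i)]-\E[\hat Y'(x_j-x_i)]\bigr).
\end{equation}
By symmetry between $i$ and $j$, and Stirling's formula,
\[
\E[\hat Y'(x_j-x_i)]=\E[1-x_ix_j;X=0]=\frac n{n-1}\binom n{n/2}2^{-n}=\frac{2+o(1)}{\sqrt{2\pi n}} .
\]
Put $S'=\sum_{l\ne i,j}b_lx_l$. Averaging over $x_i$ and $x_j$ gives
\[
\E[Y(x_j-x_i)]\le P(|S'|\le|b_j-b_i|)\le P(|S'|\le0.2)\le1.8\,\E J_{0.2}(S').
\]
The characteristic function of $S'$ is bounded in modulus by $\kappa^{-2}G_b$, so it obeys both bounds of Lemma~\ref{lem:fourier}. At $s=\xi/\sqrt n$ it converges to $e^{-m\xi^2/2}$, uniformly in $i$ and $j$. Fourier inversion as in \eqref{eq:inv} and dominated convergence give $\E J_{0.2}(S')=(1+o(1))/\sqrt{2\pi mn}$, again uniformly.

Since $m>1$ and $1.8<2$, every gain \eqref{eq:gain} is negative for large $n$, whatever the value of $N/n$. Finally, the uniform allocation has $d^2\to m-1>0$, so \eqref{eq:lower} gives $1-\acc\ge c$. \qed

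\section*{Correlated factors}
Theorem~\ref{th:global} allows arbitrary correlations. Theorem~\ref{th:finite}(a) and (b) remain true, with constants that also depend on a fixed $\Gamma\ge1$, whenever each configuration has probability between $2^{-n}/\Gamma$ and $\Gamma2^{-n}$. Indeed, every quantity bounded in Lemma~\ref{lem:geom} is the expectation of a non-negative function of $x$, and so changes by a factor of at most $\Gamma$. The proof of (a) uses independence only through that lemma. In the proof of (b), the inequality $d\ge c\nu$ concerns only $b$ and $\rho$, so it still holds and can again be combined with \eqref{eq:lower}. We make no such claim for Theorem~\ref{th:cost}, whose proof uses independence directly in \eqref{eq:drift}.

\end{document}
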